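# A Sharp Threshold for Learning Topological Identity Effects with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) can separate any two nodes that the Weisfeiler–Lehman (WL) test separates. However, the separation may be so small that a classifier trained on small graphs misses it on large ones. We determine when this happens for the standard message-passing network with tanh activation and Gaussian initialization, on the task of deciding whether two components of a graph are identical. The answer depends on one explicit number $\kappa$, computed from the initialization variances. (i) If $\kappa<1$, we prove a rating impossibility theorem: certain identical and nonidentical instances receive exponentially close ratings, at every depth and every large width. (ii) If $\kappa>1$, a random network of constant width separates any two WL-distinguishable nodes by a constant margin, with high probability, after polynomially many layers. Neither constant depends on the size or the degrees of the graph. Consequently, a fixed number of gradient steps on the readout, using a fixed training set, extrapolates identity effects to graphs of all sizes when $\kappa>1$, and cannot do so when $\kappa<1$.

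## 1. Introduction

The expressive power of message-passing Graph Neural Networks (GNNs) equals that of the *first order Weisfeiler–Lehman (1–WL) test* [1, 2]. Much effort has gone into reducing the resources behind this equivalence. A specially designed random network needs only $O(\log N)$ bits per node on graphs with $N$ nodes [3]. A hand-built recurrent network works for all graphs if it is given their size [4]. With an analytic nonpolynomial activation, even width one suffices for generic weights [5, 6]. The results for generic weights give no size-independent lower bound on the distance between hidden states, and the quality of separation can deteriorate with depth [7]. This matters because generalization depends on the margin [8]. Extrapolation to larger graphs can indeed fail [9], and the known guarantees concern regularized training on particular algorithmic tasks [10, 11].

A basic test of generalization is the learning of *identity effects*, that is, deciding whether an object consists of two copies of the same thing. For unseen symbols, this task has been studied in multilayer perceptrons, recurrent networks and transformers [12, 13, 14]. D'Inverno, Brugiapaglia and Ravanelli [15] introduced a topological version: given two cycles joined by an edge, decide whether they have the same length. They proved that some GNN solves this problem. Their trained networks, however, failed on cycles only slightly longer than those in the training set. They mentioned the capacity of the hidden states and the optimization as possible causes, and suggested that a rating impossibility theorem might hold in this setting.

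This leads to the question studied here: *when does a GNN trained on small components recognize identity effects on components of arbitrary size?* For the architecture of [2, 15] with tanh activation, we show that the answer is governed by a gain $\kappa$, defined in (3). We prove the following.

- **(i)** For $\kappa<1$, rating impossibility holds at all depths on a family of decorated dicyclic graphs. Under a stronger explicit condition, it holds on the dicyclic graphs of [15] themselves (Theorem 3.2 and Corollary 3.3). A version for ReLU networks is given in Remark 3.4.
- **(ii)** For $\kappa>1$, a random network of width $d\ge d_0$ separates any two WL-distinguishable nodes by a margin $\eta$ with probability at least $1-2e^{-d}$. The constants $d_0$ and $\eta$ are the same for all graphs. The required depth is $O((k+1)\Delta\log\Delta)$, where $k$ is the number of WL iterations and $\Delta$ bounds the degrees (Theorem 3.8). This is our main result.
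- **(iii)** Hence $\kappa=1$ is the threshold for extrapolating identity effects with a width, a training set and a training time that do not depend on the test graph (Theorem 3.12).

The transition from order to chaos in random networks goes back to [16]. The functions $s$ and $\chi$ used below come from its mean-field theory for deep networks [17, 18]. The closest work on graphs is [19], which locates a non-oversmoothing phase of infinitely wide graph convolutional networks through a linear stability analysis. Here the width stays fixed while the graph and the depth grow, and we must control every WL-distinguishable pair. Our use of negative moments of a distance is borrowed from the study of two-point motions of stochastic flows [20].

In §2 we fix the model and the learning problem. In §3 we prove the negative result, the positive result and the threshold theorem. Open problems are collected in §4.

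## 2. Notation and background

### 2.1. Graphs and the Weisfeiler–Lehman test

Graphs $G=(V,E)$ are finite, simple and undirected, and need not be connected. We write $N=|V|$ and denote the neighborhood of $v$ by $\mathcal N_v$. The integer $\Delta\ge2$ is an upper bound on the degrees. Each node carries a letter from a finite alphabet with at least two letters.

The 1–WL test starts from the letters $\mathrm{col}^{(0)}(v)$ and computes

$$\mathrm{col}^{(k+1)}(v)=\big(\mathrm{col}^{(k)}(v),\ \{\!\{\mathrm{col}^{(k)}(w):w\in\mathcal N_v\}\!\}\big).$$

Two nodes are *equivalent* if their colors agree for all $k$. Otherwise, the *rank* of the pair is the first $k$ at which they differ. The rank is less than $N$.

### 2.2. Graph Neural Networks

Let $h_v^{(0)}$ be the one-hot encoding of the letter of $v$. A network of width $d$ and depth $T$ computes, for $0\le t<T$,

$$h_v^{(t+1)}=\tanh\!\big(W_{\rm upd}^{(t+1)}h_v^{(t)}+W_{\rm agg}^{(t+1)}g_v^{(t)}+b^{(t+1)}\big),\qquad g_v^{(t)}=\frac1\Delta\sum_{w\in\mathcal N_v}h_w^{(t)}. \tag{1}$$

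This is the model of [2, 15] with sum pooling, since the factor $1/\Delta$ only fixes the scale of $W_{\rm agg}$. At initialization, all entries of $W_{\rm upd}$, $W_{\rm agg}$ and $b$ are independent centered Gaussians with variances $\alpha/d$, $\beta/d$ and $\gamma$, where $\alpha,\beta,\gamma>0$. In the first layer the variances are $\alpha$, $\beta$ and $\gamma$.

For hidden vectors we put $\langle x,y\rangle=d^{-1}\sum_i x_iy_i$ and $|x|^2=\langle x,x\rangle$. For input vectors we omit the factor $d^{-1}$. Thus $|h_v^{(t)}|\le1$ and $|g_v^{(t)}|\le1$. For two nodes $u,v$, define

$$D_t=|h_u^{(t)}-h_v^{(t)}|^2\in[0,4],\qquad S_t=D_t+|g_u^{(t)}-g_v^{(t)}|^2 .$$

Equivalent nodes have $D_t=0$ for every choice of weights [1, 2].

Let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on the first $t$ layers. Under $\mathbb P_t$, the $d$ coordinates of the preactivations of layer $t+1$ are independent copies of a centered Gaussian vector $(Z_w)_{w\in V}$ with

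$$\mathbb E_t Z_wZ_{w'}=\alpha\langle h_w^{(t)},h_{w'}^{(t)}\rangle+\beta\langle g_w^{(t)},g_{w'}^{(t)}\rangle+\gamma. \tag{2}$$

The variance $q_t(w)=\mathbb E_tZ_w^2$ lies in $[\gamma,Q]$, where $Q=\alpha+\beta+\gamma$.

We use Hoeffding's inequality and two standard facts [21]. If $\Phi$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\Phi\le1$ and $\mathbb P(\Phi\le\mathbb E\Phi-x)\le e^{-x^2/2}$. Unless stated otherwise, $c$, $C$ and $d_0$ are positive constants that depend only on $\alpha,\beta,\gamma$ and may change from line to line.

### 2.3. The gain

For a standard Gaussian $\xi$, let

$$s(q)=\mathbb E\tanh^2(\sqrt q\,\xi),\qquad \chi(q)=\mathbb E\tanh'(\sqrt q\,\xi)^2,\qquad \varphi(q)=\gamma+(\alpha+\beta)s(q).$$

The function $\chi$ is decreasing. The function $s$ is increasing and concave, because the derivative of $x\mapsto\tanh^2\sqrt x$ is the product of the positive decreasing functions $\tanh(\sqrt x)/\sqrt x$ and $\tanh'(\sqrt x)$. Hence $\varphi$ has a unique fixed point $q_*$, which attracts all its orbits. The *gain* is

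$$\kappa=\alpha\,\chi(q_*). \tag{3}$$

Both $\kappa<1$ and $\kappa>1$ occur. Indeed, $\alpha\chi(Q)\le\kappa\le\alpha$, and $\chi(q)$ has order $q^{-1/2}$ for large $q$. Multiplying all three variances by a large factor therefore makes $\kappa$ large.

The classical edge of chaos for (1), on a uniformly labeled $\Delta$-regular graph, is $(\alpha+\beta)\chi(q_*)=1$. The threshold $\kappa=1$ lies strictly inside that chaotic phase.

### 2.4. Identity tasks and learners

An *instance* is a graph with two distinguished nodes $u,v$, called roots. Its correct rating is 1 if the roots are equivalent and 0 otherwise. This is the finest notion of identity available to message passing. For two disjoint rooted trees, it coincides with isomorphism.

The *dicyclic graph* $[m,n]$ consists of an $m$-cycle and an $n$-cycle joined by an edge $uv$, with the same letter on all nodes. Its roots $u,v$ are equivalent if and only if $m=n$ [15, Theorem 3.5].

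A *learner* maps a training set to weights for (1) and to a function $\mathrm{READOUT}:[0,4]\to[0,1]$. It rates an instance by $f=\mathrm{READOUT}(D_T)$. Its *error* is the distance from $f$ to the correct rating. This is the difference model Gconv-diff of [15], except that the squared norm replaces a linear functional, so that the rating does not depend on the order of the roots.

A learner is *$B$-bounded* if the law of its trained message-passing weights is at most $e^B$ times their law at initialization. We have two examples in mind.

1. *Gradient descent on the readout.* Take $\mathrm{READOUT}(x)=\mathrm{sigmoid}(a_0-a_1x)$. Starting from $(a_0,a_1)=(0,0)$, run $K$ steps of size $1/5$ on the mean cross-entropy. Here $B=0$. Positive examples have $D_T=0$, so $a_1$ never decreases, and it grows by at most $4/5$ per step. The readout is therefore nonincreasing and $K$-Lipschitz.

2. *Langevin training of all parameters.* Let $\mu$ be the law of the initialization and let $\mathcal L$ be a loss with values in $[0,1]$. Start from $\mu$ any Markov process, such as the Langevin diffusion, that preserves the probability measure $\pi=z^{-1}e^{-B\mathcal L}\mu$. The inequality $\mu\le ze^B\pi$ is preserved by the process, and $z\pi\le\mu$. So the learner is $B$-bounded at every fixed training time. This observation follows [22].

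## 3. Theoretical analysis

### 3.1. What GNNs cannot learn: rating impossibility below the threshold

We first bound the effect of one activation on a distance.

**Lemma 3.1 (One-layer contraction).** *If $Z,Z'$ are centered jointly Gaussian variables with variances $q,q'\ge q_0>0$, then*

$$\mathbb E(\tanh Z-\tanh Z')^2\le\chi(q_0)\,\mathbb E(Z-Z')^2 .$$

*Proof.* Let $\rho$ be the correlation. Let $e_k$ and $e_k'$ be the coefficients of $\tanh(\sqrt q\,\cdot)$ and $\tanh(\sqrt{q'}\,\cdot)$ in the orthonormal Hermite basis. The left side equals

$$\sum_k(e_k-e_k')^2+2\sum_k e_ke_k'(1-\rho^k).$$

The first sum is $\mathbb E(\tanh\sqrt q\,\xi-\tanh\sqrt{q'}\,\xi)^2$. By the mean value theorem, it is at most $(\sqrt q-\sqrt{q'})^2\,\mathbb E[\xi^2\tanh'(\sqrt{q_0}\,\xi)^2]$. The last expectation is at most $\chi(q_0)$, since its two factors are oppositely monotone in $|\xi|$.

For the second term, use $0\le1-\rho^k\le k(1-\rho)$, the identity $\sum_k ke_k^2=q\chi(q)$, and Cauchy–Schwarz. This gives the bound $2(1-\rho)\sqrt{qq'}\,\chi(q_0)$. The two bounds add up to $\chi(q_0)\mathbb E(Z-Z')^2$. ∎

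To reach the threshold, we use *decorated dicyclic graphs* $[m,n]_\nu$. For each $i$, take the cycle nodes of $[m,n]$ at distance $i$ from their own root. There are at most four of them. Join them to every node on one side of a new complete bipartite graph $K_{\nu,\nu}$. All new nodes carry a second letter. In particular, $[m,n]_0=[m,n]$.

The roots are still equivalent exactly when $m=n$. If $m=n$, an automorphism exchanges them. If $m\ne n$, the second letter ensures that the colors of the cycle nodes refine their colors in $[m,n]$.

We take either $\nu=0$ and $\Delta\ge3$, or $\nu=\Delta-4\ge1$. Let $q_-$ be the least fixed point of the increasing function

$$\varphi_{\nu,\Delta}(q)=\gamma+\alpha s(q)+\frac{\beta}{\Delta^2}\big(\nu\sqrt{s(q)}-4\big)_+^2,$$

and put $\kappa_{\nu,\Delta}=(\alpha+9\beta/\Delta^2)\,\chi(q_-)$.

**Theorem 3.2 (Exponentially small separation at every depth).** *Suppose that $\kappa_{\nu,\Delta}<1$. There are $c,C,d_0>0$, depending only on $\alpha,\beta,\gamma,\nu,\Delta$, such that the roots of $[m,n]_\nu$ satisfy*

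$$\mathbb E D_T\le Ce^{-cm}\qquad\text{for all } d\ge d_0,\ T\ge0,\ 3\le m\le n.$$

*Proof.* Put $\mu=\alpha+9\beta/\Delta^2$. Choose $\varepsilon\in(0,q_-)$ such that $\chi_+=\chi(q_--\varepsilon)$ satisfies $\mu\chi_+<1$.

**A lower bound on the variances.** We claim that there is $L_0$ such that, for every cycle node $w$ and every $l\ge L_0$,

$$\mathbb P_t\big(q_{t+l}(w)<q_--\varepsilon\big)\le3L_0e^{-cd}. \tag{4}$$

It suffices to treat $l=L_0$. Let $X$ consist of $w$ and, if $\nu>0$, one node from each side of the bipartite graph attached to $w$. Nodes on the same side have the same state. Hence every node of $X$ has $\nu$ neighbors whose common state is that of a node of $X$, and at most four other neighbors.

Let $y_i=\min_{x\in X}q_{t+i}(x)$. By Hoeffding's inequality, except with conditional probability $3e^{-2\varepsilon'^2d}$, all $x\in X$ satisfy $|h_x^{(t+i+1)}|^2\ge s(y_i)-\varepsilon'$. Then (2) gives $y_{i+1}\ge\varphi_{\nu,\Delta}(y_i)-\varepsilon''$, where $\varepsilon''\to0$ as $\varepsilon'\to0$. The orbit of $0$ under $\varphi_{\nu,\Delta}$ increases to $q_-$. Choosing first $L_0$ and then $\varepsilon'$ proves (4).

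**Propagation along the cycles.** Let $r=\lfloor m/2\rfloor$. For $i\le r$, let $u_i$ and $v_i$ be nodes of the two cycles at distance $i$ from their roots. By reflection symmetry, their states do not depend on this choice. Write $x_i=h_{u_i}^{(t)}-h_{v_i}^{(t)}$ and $D_t(i)=|x_i|^2$. The shared neighbors cancel, so

$$g_{u_0}^{(t)}-g_{v_0}^{(t)}=\frac{2x_1-x_0}{\Delta},\qquad g_{u_i}^{(t)}-g_{v_i}^{(t)}=\frac{x_{i-1}+x_{i+1}}{\Delta}\quad(0<i<r).$$

By Cauchy–Schwarz, $\mathbb E_t(Z_{u_i}-Z_{v_i})^2\le(\Gamma D_t)(i)$ for $i<r$, where $\Gamma$ is a fixed nonnegative tridiagonal matrix with row sums at most $\mu$. Lemma 3.1 and the Gaussian fourth moment give

$$\mathbb E_tD_{t+1}(i)\le\chi\big(\min\{q_t(u_i),q_t(v_i)\}\big)(\Gamma D_t)(i),\qquad \mathbb E_tD_{t+1}(i)^2\le3(\Gamma D_t)(i)^2. \tag{5}$$

For $i+l\le r$, Minkowski's inequality now yields $(\mathbb E_tD_{t+l}(i)^2)^{1/2}\le3^{l/2}(\Gamma^lD_t)(i)$. Apply the first bound in (5), using Cauchy–Schwarz on the exceptional events in (4). We obtain

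$$\mathbb E_tD_{t+l}(i)\le A_l\,(\Gamma^lD_t)(i)\qquad(i+l\le r),$$

where $A_l=1$ for $l\le L_0$, and $A_{l+1}=\chi_+A_l+3^{l/2}(6L_0e^{-cd})^{1/2}$ for $l\ge L_0$.

Since $\mu\chi_+<1$, we can choose $L$, and then $d_0$, so that $A_L\mu^L\le1/2$. Therefore

$$\max_{i\le j}\mathbb ED_{t+L}(i)\le\tfrac12\max_{i\le j+L}\mathbb ED_t(i)\qquad(j+L\le r).$$

If $T\ge r$, iteration gives $\mathbb ED_T(0)\le4\cdot2^{-\lfloor r/L\rfloor}$. If $T<r$, then $\mathbb ED_T(0)=0$ because $D_0\equiv0$. ∎

#### 3.1.1. Application to identity effects

**Corollary 3.3 (Rating impossibility for topological identity effects).** *Under the assumptions of Theorem 3.2, every $B$-bounded learner with a $K$-Lipschitz readout satisfies*

$$\mathbb E\,\big|f([m,n]_\nu)-f([m,m]_\nu)\big|\le CKe^{B-cm}$$

*for every training set and every depth. If $\kappa<1$, the assumption $\kappa_{\nu,\Delta}<1$ holds for $\nu=\Delta-4$ and all sufficiently large $\Delta$.*

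*Proof.* We have $f([m,m]_\nu)=\mathrm{READOUT}(0)$. The difference of the ratings is thus at most $KD_T$, with $D_T$ computed on $[m,n]_\nu$. Training multiplies $\mathbb ED_T$ by at most $e^B$.

For the last claim, $\varphi_{\Delta-4,\Delta}\le\varphi$ and $\varphi_{\Delta-4,\Delta}\to\varphi$ uniformly as $\Delta\to\infty$. Since $\varphi(q)>q$ on $[0,q_*)$, it follows that $q_-\to q_*$. Hence $\kappa_{\Delta-4,\Delta}\to\kappa$. ∎

**Remark 3.4 (ReLU networks).** For the ReLU activation used in [15], the bounds of Theorem 3.2 and Corollary 3.3 hold on $[m,n]$ at every width, provided that $\alpha+\beta<2$. The readout is now defined on $[0,\infty)$.

Indeed, $(z_+-z_+')^2+(z_--z_-')^2\le(z-z')^2$, and $(Z,Z')$ has the same law as $(-Z,-Z')$. So the first bound in (5) holds with the factor $1/2$. Moreover, $M_t=\max_w\mathbb E|h_w^{(t)}|^2$ satisfies $M_{t+1}\le(\gamma+(\alpha+\beta)M_t)/2$ and is bounded. Hence $\mathbb ED_T\le C((\alpha+\beta)/2)^r$.

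If $\alpha+\beta\ge2$, then $M_t\to\infty$ on uniformly labeled $\Delta$-regular graphs. Thus rating impossibility holds for every ReLU initialization that keeps second moments bounded on all graphs of degree at most $\Delta$.

### 3.2. What GNNs can learn: the WL test with a uniform margin

The proof combines two mechanisms. The matrices $W_{\rm upd}$ amplify any nonzero difference between two nodes. The matrices $W_{\rm agg}$ transmit differences from pairs of lower rank to pairs of higher rank. At fixed width, both mechanisms fail at some layers, and a union bound over the graph is not available. We show that the network recovers from these failures.

**Lemma 3.5 (An upper bound on the variances).** *For every $\varepsilon>0$ there are $L_0,c>0$, depending only on $\varepsilon,\alpha,\beta,\gamma$, such that every node $u$ of every graph satisfies*

$$\mathbb P_t\big(q_{t+l}(u)>q_*+\varepsilon\big)\le L_0e^{-cd}\qquad(l\ge L_0).$$

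*Proof.* It suffices to treat $l=L_0$. Let $\mathbf A$ be the adjacency matrix, $\Pi=(\alpha I+\beta\mathbf A/\Delta)/(\alpha+\beta)$, and $n_t(w)=|h_w^{(t)}|^2$. The matrix $\Pi$ is substochastic. By (2) and Cauchy–Schwarz, $q_t\le\gamma+(\alpha+\beta)\Pi n_t$ at every node.

Let $\pi_i$ be row $u$ of $\Pi^{L_0-i+1}$, and put $y_i=\gamma+(\alpha+\beta)\pi_in_{t+i}$. Then $y_0\le Q$ and $q_{t+L_0}(u)\le y_{L_0}$. Under $\mathbb P_{t+i}$, the variable $\pi_{i+1}n_{t+i+1}$ is an average of $d$ independent variables in $[0,1]$. Since $s$ is increasing and concave with $s(0)=0$, its mean satisfies

$$\sum_w\pi_{i+1}(w)\,s(q_{t+i}(w))\le s(y_i).$$

By Hoeffding's inequality, $y_{i+1}\le\varphi(y_i)+\varepsilon'$ except with probability $e^{-cd}$, where $c$ depends on $\varepsilon'$. Choose $L_0$ so that the $L_0$-th iterate of $\varphi$ at $Q$ is below $q_*+\varepsilon$. Then choose $\varepsilon'$ small enough. ∎

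**Lemma 3.6 (Amplification).** *Suppose that $\kappa>1$. There are $\theta,c_0,d_0>0$ and $C_0\ge1$ such that, for $d\ge d_0$ and $p=\theta d\ge1$, every pair of nodes satisfies*

$$\big(\mathbb E_tD_{t+l}^{-p}\big)^{1/p}\le C_0\big(1+e^{-c_0l}/S_t\big)\qquad\text{whenever } l\ge1\text{ and }S_t>0 .$$

*Proof.* The activation can contract a difference that is parallel to the states. We therefore track the transverse distances

$$R_t=\min_{\lambda\in\mathbb R}|h_u^{(t)}-\lambda h_v^{(t)}|^2\le D_t,\qquad \delta_t=\min_{\lambda\in\mathbb R}\mathbb E_t(Z_u-\lambda Z_v)^2 .$$

Omitting the layer index, (2) gives

$$\mathbb E_t(Z_u-\lambda Z_v)^2=\alpha|h_u-\lambda h_v|^2+\beta|g_u-\lambda g_v|^2+\gamma(1-\lambda)^2 .$$

Also $S_t\le2|h_u-\lambda h_v|^2+2|g_u-\lambda g_v|^2+4(1-\lambda)^2$. Hence

$$\delta_t\ge\alpha R_t,\qquad \delta_t\ge cS_t. \tag{6}$$

Write $\delta=\delta_t>0$. For the minimizing $\lambda$, the $i$-th preactivation of $u$ is $Z_{u,i}=\lambda Z_{v,i}+\sqrt\delta\,\xi_i$. Here the $\xi_i$ are independent standard Gaussians, independent of the $Z_{v,i}$.

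**Negative moments for one layer.** We claim that, for $d\ge2$,

$$\big(\mathbb E_tR_{t+1}^{-p'}\big)^{1/p'}\le C_1/\delta_t\qquad(0<p'\le d/24). \tag{7}$$

Let $(o_1,o_2)$ be a unit vector, determined by the preactivations of $v$, that is orthogonal to $(\tanh Z_{v,1},\tanh Z_{v,2})$. Put

$$Y_1=(o_1\tanh Z_{u,1}+o_2\tanh Z_{u,2})^2 .$$

Using $d'=\lfloor d/2\rfloor\ge d/3$ disjoint pairs of coordinates, we obtain independent copies $Y_1,\dots,Y_{d'}$ with

$$R_{t+1}\ge\frac1d\sum_jY_j\ge\frac13\prod_jY_j^{1/d'}.$$

Suppose that $|o_1|\ge|o_2|$; the other case is symmetric. Then $Y_1\ge\frac12(\tanh Z_{u,1}-y)^2$, where $y$ does not depend on $\xi_1$. Since $\tanh'(z)\ge e^{-2|z|}$,

$$|\tanh z-y|\ge e^{-2|z|-2}\min\{1,|z-\operatorname{artanh}y|\},$$

where the minimum is read as 1 if $|y|\ge1$. Now $\mathbb E_te^{|Z_{u,1}|}\le C$, and $\sup_x\mathbb E|\sqrt\delta\,\xi_1-x|^{-1/2}\le C\delta^{-1/4}$. Cauchy–Schwarz and $\delta\le Q$ give $\mathbb E_tY_1^{-1/8}\le C\delta^{-1/8}$. Independence proves (7) for $p'=d'/8$, and Jensen's inequality covers smaller exponents.

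**Typical growth for one layer.** For $0\le\delta\le q\le Q$, define

$$\psi(q,\delta)=\mathbb E_{\xi'}\Big[\big(\mathbb E_\xi\tanh'(\sqrt{q-\delta}\,\xi'+\sqrt\delta\,\xi)\big)^2\Big].$$

We claim that for each $\varepsilon>0$ there is $c>0$ such that, for all large $d$,

$$\mathbb P_t\big(R_{t+1}<(\psi(q_t(u),\delta_t)-\varepsilon)\,\delta_t\big)\le e^{-cd}. \tag{8}$$

Condition also on the $Z_{v,i}$. This fixes the line through $h_v^{(t+1)}$, and $\Phi=(dR_{t+1}/\delta)^{1/2}$ becomes a 1-Lipschitz function of $(\xi_i)$.

The coordinates of $h_u^{(t+1)}$ are now independent, with variances at most $\delta$. By Gaussian integration by parts and Cauchy–Schwarz, the $i$-th variance is at least $\delta m_i^2$, where $m_i=\mathbb E_{\xi_i}\tanh'(Z_{u,i})$. Projecting out one direction removes at most $\delta$ from the total variance. Thus $\mathbb E\Phi^2\ge\sum_im_i^2-1$, and so $(\mathbb E\Phi)^2\ge\sum_im_i^2-2$.

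Under $\mathbb P_t$, the $m_i^2$ are independent, lie in $[0,1]$, and have mean $\psi(q_t(u),\delta_t)$. Hoeffding's inequality for their sum and Gaussian concentration for $\Phi$ prove (8).

**Growth over a block of layers.** The function $\psi$ is continuous and positive on a compact set, and $\psi(q,0)=\chi(q)$. Since $\kappa>1$, we can fix $\varepsilon,c_1\in(0,1)$ and $\Lambda>1$ such that

- $\psi-\varepsilon\ge c_1$ everywhere;
- $\alpha(\psi(q,\delta)-\varepsilon)\ge\Lambda$ whenever $q\le q_*+\varepsilon$ and $\delta\le\varepsilon$.

Outside the event in (8), we then have

$$R_{t+1}\ge c_1\delta_t,\qquad\text{and}\qquad R_{t+1}\ge\min\{\Lambda R_t,\,c_1\varepsilon\}\ \text{ if } q_t(u)\le q_*+\varepsilon. \tag{9}$$

Take $L_0$ from Lemma 3.5, and choose $L_1>L_0$ with $(c_1\alpha)^{L_0}\Lambda^{L_1-L_0}\ge4$. Suppose that $R_t>0$. By (6), (9) and Lemma 3.5,

$$R_{t+L_1}\ge\min\{4R_t,\,c_1\varepsilon\}$$

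outside an event of conditional probability at most $e^{-c_2d}$, for some $c_2>0$ and all large $d$.

Let $p=\theta d\ge1$ with $\theta\le1/48$. On the exceptional event, use Cauchy–Schwarz and apply (7) $L_1$ times with exponent $2p$. Minkowski's inequality gives

$$\big(\mathbb E_tR_{t+L_1}^{-p}\big)^{1/p}\le\frac1{4R_t}+\frac1{c_1\varepsilon}+\frac{(C_1/\alpha)^{L_1}e^{-c_2/(2\theta)}}{R_t}\le\frac1{2R_t}+\frac1{c_1\varepsilon},$$

once $\theta$ is small enough.

Finally, (6) and (7) give $(\mathbb E_tR_{t+1}^{-p})^{1/p}\le C/S_t$. From layer $t+1$, iterate the block estimate using Minkowski's inequality. Fewer than $L_1$ layers remain at the end, and by (7) they cost a constant factor. Since $D_{t+l}\ge R_{t+l}$, the lemma follows. ∎

Next, let $(u,v)$ have rank $k\ge1$. Let $U$ be the symmetric difference of $\mathcal N_u$ and $\mathcal N_v$. For $w\in U$, put $\epsilon_w=1$ if $w\in\mathcal N_u$ and $\epsilon_w=-1$ otherwise. The two neighborhoods have different multisets of $\mathrm{col}^{(k-1)}$ colors. We can therefore fix a color class $I$ of $U$ with $\sum_{w\in I}\epsilon_w\ne0$.

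The *children* of $(u,v)$ are the pairs in $I\times(U\setminus I)$. There are at most $\Delta^2$ of them, possibly none, and each has rank at most $k-1$. The next lemma shows that well-separated children cannot cancel in the aggregation.

**Lemma 3.7 (Transmission).** *Let $0<\zeta\le1$ and $0<\tau\le1/2$. If every child of $(u,v)$ has $D_t\ge\zeta$, then*

$$\mathbb P_t\big(|g_u^{(t+1)}-g_v^{(t+1)}|^2<\tau^{73\Delta}\big)\le\big(C\Delta^2\tau/\sqrt\zeta\big)^{d/2}.$$

*Proof.* One coordinate of $g_u^{(t+1)}-g_v^{(t+1)}$ equals $F(b)/\Delta$, where

$$F(z)=\sum_{w\in U}\epsilon_w\tanh(z+x_w).$$

Here $b$ is the bias, and $(x_w)$ is a centered Gaussian vector independent of $b$. Each $x_w$ has variance at most $Q$. For a child $(w,w')$, the variance of $x_w-x_{w'}$ is at least $\alpha\zeta$. Except with probability $C\Delta^2\tau/\sqrt\zeta$, we therefore have

$$|b|\le\log(1/\tau),\qquad |x_w|\le\log(1/\tau)\ \ (w\in U),\qquad |x_w-x_{w'}|\ge\tau\ \text{ for all children}.$$

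**$F$ is large at a complex point.** The function $\tanh(z+x_w)$ has a pole with residue 1 at $z_w=-x_w+\mathrm i\pi/2$. Let $\Omega$ be the union of the open discs of radius $\tau/2$ centered at $z_w$, for $w\in I$. Its boundary has length at most $2\pi\Delta\tau$ and stays at distance at least $\tau/2$ from every $z_w$ with $w\in U$. The residues of $F$ in $\Omega$ add up to the nonzero integer $\sum_{w\in I}\epsilon_w$. By the residue theorem, some $z_0\in\partial\Omega$ satisfies $|F(z_0)|\ge1/\Delta$.

**Transfer to the real line.** Put $J=|U|\le2\Delta$. There is a polynomial $P$ of degree at most $J$, depending only on $(x_w)$, such that

$$P(e^{2z})=e^{Jz}F(z)\prod_{w\in U}\cosh(z+x_w).$$

The identity $|\sinh(x+\mathrm iy)|^2=\sinh^2x+\sin^2y$ gives $|\cosh(z_0+x_w)|=|\sinh(z_0-z_w)|\ge\tau/4$. Also $\tau/e\le|e^{z_0}|\le e/\tau$. With $y_0=e^{2z_0}$, we get

$$|P(y_0)|\ge\Delta^{-1}\big(\tau^2/(4e)\big)^J .$$

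The point $y=e^{2b}$ lies in $[\tau^2,\tau^{-2}]$. For each root $\rho$ of $P$, the admissible values of $b$ with $|y-\rho|<\tau^3$ form a set of length at most $\tau$. Excluding all of them costs probability at most $C\Delta\tau$. For the remaining values of $b$, every root satisfies

$$\frac{|y-\rho|}{|y_0-\rho|}\ge\frac{\tau^3}{\tau^3+|y-y_0|}\ge\frac{\tau^5}{10}.$$

Factoring $P$ gives $|P(y)|\ge(\tau^5/10)^J|P(y_0)|$. Since $e^b\cosh(b+x_w)\le\tau^{-3}$, we conclude that

$$\frac{|F(b)|}{\Delta}\ge\frac1{\Delta^2}\Big(\frac{\tau^{10}}{40e}\Big)^{J}\ge\tau^{36\Delta}.$$

The $d$ coordinates violate this bound independently, each with probability at most $C\Delta^2\tau/\sqrt\zeta$. At least half of them do so with probability at most $2^d(C\Delta^2\tau/\sqrt\zeta)^{d/2}$. Otherwise, the squared norm is at least $\tau^{72\Delta}/2\ge\tau^{73\Delta}$. ∎

We can now prove the main result.

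**Theorem 3.8 (Random GNNs perform the WL test with a uniform margin).** *Suppose that $\kappa>1$. There are $C,\theta,\eta,d_0>0$, depending only on $\alpha,\beta,\gamma$, with the following property. Put $T_\Delta=C\Delta\log\Delta$. Let $(u,v)$ be a pair of rank $k$ in any graph with degrees at most $\Delta$. If $d\ge d_0$ and $T\ge(k+1)T_\Delta$, then*

$$\mathbb P(D_T\le x)\le(Cx)^{\theta d}+e^{-dT/T_\Delta}\qquad\text{for all }x>0. \tag{10}$$

*In particular, $\mathbb P(D_T\le\eta)\le2e^{-d}$.*

*Proof.* Take $p=\theta d$, $c_0$ and $C_0$ from Lemma 3.6, and assume that $d\ge2$. Set

$$\omega=\Delta^{-2d},\qquad \zeta=\frac{\Delta^{-8/\theta}}{4C_0},\qquad\text{so that}\qquad(2C_0\zeta)^p\le\omega^4/2 .$$

Let $\tau=\Delta^{-C'}$. Choose the constant $C'$ so large that $\tau\le\zeta$ and the probability in Lemma 3.7 is at most $\omega^4/2$. Let $L$ be the least integer with $e^{-c_0L}\le\tau^{73\Delta}$. Then $L=O(\Delta\log\Delta)$, and Lemma 3.6 gives

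$$\mathbb E_tD_{t+l}^{-p}\le(2C_0)^p\max\{1,\tau^{73\Delta}/S_t\}^p\qquad(l\ge L). \tag{11}$$

By *stage* $j$ we mean layer $t_j=j(L+1)$. A pair is *good* at stage $j$ if $D_{t_j}\ge\zeta$, and *bad* otherwise.

**A good pair recovers from failures.** Put $W_j=\max\{1,\zeta/D_{t_j}\}^p$. Since $S_t\ge D_t$ and $\tau^{73\Delta}\le\zeta$, inequality (11) implies

$$\mathbb E_{t_j}\big[W_{j+1}\mathbf 1_{\{\text{bad at stage }j+1\}}\big]\le\omega^4W_j .$$

We have $W_j\ge1$, with equality at good stages. Iteration shows that, for a pair that is good at stage $i$,

$$\mathbb P_{t_i}(\text{bad at all stages }i+1,\dots,j)\le\omega^{4(j-i)}. \tag{12}$$

**Good children make their parent good.** Suppose that all children of a pair are good at stage $j$. By Lemma 3.7, the pair has $S_{t_j+1}\ge\tau^{73\Delta}$ except with probability $\omega^4/2$. Then (11) and Markov's inequality give

$$\mathbb P_{t_j}(\text{the pair is bad at stage }j+1)\le\omega^4. \tag{13}$$

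**Every inequivalent pair soon becomes good.** Let $P_k(j)$ be the largest probability, over pairs of rank at most $k$, of being bad at all stages $0,\dots,j$. Distinct letters have $D_0=2$, so $P_0(j)=0$.

If a pair of positive rank is bad at stages $0,\dots,j+1$, one of the following holds.

1. All its children are good at stage $j$.
2. Some child is bad at all stages $0,\dots,j$.
3. Some child is good at a stage $i<j$ and bad at stages $i+1,\dots,j$.

In the third case, the parent is bad at stages $0,\dots,i$, and this event is determined by the first $t_i$ layers. Hence (12) and (13) yield

$$P_k(j+1)\le\omega^4P_k(j)+\Delta^2P_{k-1}(j)+\Delta^2\sum_{i<j}P_k(i)\,\omega^{4(j-i)}.$$

We claim that $P_k(j)\le\omega^{j-2k}$. This is clear when $j=0$ or $k=0$. By induction, the right side above is at most

$$\omega^{j+1-2k}\big(\omega^3+\Delta^2\omega+2\Delta^2\omega^2\big).$$

The factor in parentheses is less than 1, because $\Delta^2\omega\le1/4$ and $\omega\le1/16$. This proves the claim.

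**Conclusion.** Let $T\ge4(k+1)(L+1)$ and $j^*=\lfloor T/(L+1)\rfloor-1$. If the pair is first good at a stage $j\le j^*$, then $T-t_j\ge L$. In that case (11) gives $\mathbb P_{t_j}(D_T\le x)\le(2C_0x)^p$. Summing over these disjoint events, we obtain

$$\mathbb P(D_T\le x)\le(2C_0x)^p+\omega^{j^*-2k}.$$

Finally, $j^*-2k\ge T/(2(L+1))$ and $\omega\le e^{-d}$. This proves (10) for any $C\ge2C_0$ such that $T_\Delta\ge4(L+1)$ for all $\Delta$. The last statement follows by taking $\eta=e^{-1/\theta}/C$. ∎

For bounded degree, the depth is optimal up to a constant factor, since $D_T=0$ for $T<k$. The theorem also applies to whole graphs.

**Corollary 3.9 (Graph-level test).** *Suppose that $\kappa>1$. Let two graphs with at most $N\ge2$ nodes be distinguished by the 1–WL test. Add to each a virtual node with a new letter, adjacent to all its nodes, and take $\Delta=N$. For $d\ge d_0$ and $T\ge CN^2\log N$, the two virtual nodes satisfy $D_T>\eta$ with probability at least $1-2e^{-d}$.*

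*Proof.* The new colors of the original nodes refine their old colors. Hence the virtual nodes are inequivalent, and their rank is at most $2N+1$. Apply Theorem 3.8. ∎

At logarithmic width, all pairs are separated at once, and the hidden states can be rounded.

**Corollary 3.10 (All pairs, with rounded states).** *Suppose that $\kappa>1$. There are $C,\eta'>0$ such that the following holds. Let $T\ge CN\Delta\log\Delta$ and $d\ge C\log T$. After each layer, round every coordinate toward zero to a multiple of $\varrho\le\Delta^{-C\Delta}$. With probability at least $1-e^{-d/C}$, all inequivalent pairs of a given $N$-node graph have $D_T\ge\eta'$.*

*Proof.* Use the constants in (9) and put $\eta'=c_1\varepsilon/4$. Formula (2) holds for the rounded states. So does Lemma 3.5, because rounding decreases norms. The proof of (8) only requires the line through $h_v^{(t+1)}$ to be determined by the preactivations of $v$. It therefore applies with $h_v^{(t+1)}$ rounded and $h_u^{(t+1)}$ not yet rounded. Lemma 3.7 applies before layer $t+1$ is rounded; take $\zeta=\eta'$ and $\tau=\Delta^{-C'}$ with $C'$ large.

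By a union bound, all these estimates hold for all pairs and layers with the stated probability. Then every pair satisfies

$$\sqrt{R_{t+1}}\ge c\sqrt{S_t}-\varrho\quad(t\ge0),\qquad \sqrt{R_{t+1}}\ge\min\{\sqrt{\Lambda R_t},\,2\sqrt{\eta'}\}-\varrho\quad(t\ge L_0).$$

Put $x=\tau^{37\Delta}/2$, and choose $C$ so large that $\varrho/x$ is below a sufficiently small constant. If $\sqrt{S_t}\ge x$ at some layer $t\ge L_0$, these inequalities give $R\ge\eta'$ from layer $t+O(\Delta\log\Delta)$ onward.

A pair of rank 0 has $\sqrt{S_{L_0}}\ge x$, by the first inequality and $S_t\ge R_t$. A pair of positive rank has $\sqrt{S_{t+1}}\ge2x-2\varrho\ge x$ whenever its children have $D_t\ge\eta'$. Induction on the rank completes the proof. ∎

For bounded degree and polynomial depth, these states occupy $O(\log N)$ bits, the order needed just to name $N$ colors.

#### 3.2.1. Application to identity effects

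A *vocabulary* is a collection of more than $\lceil2/\sqrt\eta\rceil^d$ rooted graphs with pairwise inequivalent roots. Paths of different lengths, each rooted at an endpoint, are an example. The associated training set consists of all disjoint unions of two members, including two copies of the same member. It is the topological analogue of the set of two-letter words in [12, 15].

**Theorem 3.11 (Generalization to components of any size).** *Suppose that $\kappa>1$ and $d\ge d_0$. Train a $B$-bounded learner with a nonincreasing readout on the training set of a vocabulary. Fix any instance with $N$ nodes, and let $T\ge NT_\Delta$. With probability at least $1-2e^{B-d}$, the error on this instance is at most the largest error on the training set.*

*Proof.* If the roots are equivalent, the instance receives the rating $\mathrm{READOUT}(0)$, as does every positive training example.

Suppose that they are inequivalent. Divide $[-1,1]^d$ into $\lceil2/\sqrt\eta\rceil^d$ cubes of side at most $\sqrt\eta$. Whatever the weights, two members of the vocabulary have root states in the same cube. Hence some negative training example has $D_T\le\eta$.

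By Theorem 3.8 and $B$-boundedness, the test instance has $D_T>\eta$ with probability at least $1-2e^{B-d}$. Its rating is then at most that of this negative example. ∎

The same pigeonhole argument shows that some inequivalent pair has $\mathbb P(D_T\le\eta)\ge e^{-Cd}$. So the failure probability in Theorem 3.8 is optimal up to the constant in the exponent.

### 3.3. The threshold for extrapolation

**Theorem 3.12 (Sharp threshold).** *Train the readout by gradient descent, as in §2.4.*

*(i) Suppose that $\kappa>1$. Let $0<\varepsilon<1$ and $d\ge\max\{d_0,\log(8/\varepsilon)\}$. There are a finite training set of pairs of paths, a number of steps $K$, and an integer $k_0$ with the following property. For every $\Delta$, every instance with $N$ nodes and degrees at most $\Delta$, and every depth $T\ge(N+k_0)T_\Delta$, the expected error is at most $\varepsilon$.*

*(ii) Suppose that $\kappa<1$. There are $\Delta,d_0,C$ such that the following holds for every width $d\ge d_0$, depth, training set and number of steps $K\ge1$. If $m\ge C(1+\log K)$, the expected error is at least $1/3$ on one of $[m,m]_{\Delta-4}$ and $[m,m+1]_{\Delta-4}$.*

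*Proof.* (i) Take a vocabulary of $M$ paths. By (10) and a union bound, we can choose $x_0>0$ and $k_0$, independently of $\Delta$, with the following property. For each $T\ge k_0T_\Delta$, all negative training examples have $D_T\ge x_0$ with probability at least $1-\varepsilon/4$.

On this event, the parameter $a^*=(A,2A/x_0)$ has mean loss at most $e^{-A}$, for every $A>0$. The loss is convex and its gradient is 5-Lipschitz. The standard estimate for gradient descent therefore bounds the mean loss after $K$ steps by

$$e^{-A}+\frac{5\|a^*\|^2}{2K}.$$

Choose $A$, and then $K$, to make this at most $\varepsilon/(2M^2)$. The error of an example is at most its cross-entropy, so every training error is at most $\varepsilon/2$. By Theorem 3.11, the expected test error is at most $\varepsilon/2+\varepsilon/4+2e^{-d}\le\varepsilon$.

(ii) The errors on the two instances add up to at least 1 minus the absolute difference of their ratings. By Corollary 3.3, this difference has expectation at most $1/3$ when $m\ge C(1+\log K)$. ∎

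**Remark 3.13 (Scope of the threshold).** The threshold is sharp for the task on all graphs. On undecorated dicyclic graphs alone, we prove success for $\kappa>1$ and impossibility for $\kappa_{0,\Delta}<1$. These conditions meet as $\beta\to0$, but we do not settle the region between them. The case $\kappa=1$ also remains open.

Corollary 3.3 and Theorem 3.11 allow Langevin training of all layers. They do not cover noiseless SGD or Adam on the message-passing weights, which is how the networks in [15] were trained.

## 4. Conclusions

For the tanh network (1), the initialization decides whether the expressive power of the WL test can be used to extrapolate identity effects. Below $\kappa=1$, distant differences between two components can remain exponentially small at every depth. Above $\kappa=1$, any WL-distinguishable pair is separated by a fixed margin with high probability, and a fixed training set suffices for graphs of all sizes. Since the width does not grow with the graph, the dimension of the hidden states is not in itself an obstacle to the extrapolation task of [15].

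Several questions remain. The first is the exact threshold for undecorated dicyclic graphs, where amplification along the cycles may help. The second is whether the factor $\Delta\log\Delta$ in the depth can be made polylogarithmic in $\Delta$. The third is whether SGD on all layers can carry a network across the threshold.
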